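# Recursive autoassociative memories – the price of inverting every step

Claude

*Autonomous unpublished manuscript*

## Abstract

A recursive autoassociative memory folds a tree into a vector with one network and unfolds it with another. Its purpose is to reproduce trees. Classical training asks for more: the decoder is to undo every single step of the encoder. We determine what this requirement costs. For piecewise polynomial activation functions and every set of tree shapes, the necessary number of neurons equals, up to a constant factor, a combinatorial quantity which we call the skeleton number. All trees with $n$ nodes, for example, require $\Theta(\sqrt n)$ neurons. If $N$ neurons merely reproduce the trees of a shape with $n$ nodes, then $O(N^2\log n/\log\log n)$ neurons can invert every step, and this bound is optimal for $N\le\log n$. In particular, there are trees which one fixed pair of networks reproduces perfectly, although no fixed pair can reach zero training error on them.

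**Keywords:** Recursive autoassociative memory, recursive autoencoder, compositionality, network size, lower bounds

## 1 Introduction

Sentences, formulas, and programs are built from parts which may occur in many surroundings. A symbolic system stores such a part in the same way wherever it occurs. Whether distributed representations can do likewise is an old point of dispute about connectionism [4]. The recursive autoassociative memory (RAAM) [10] and its labeled version [14] offer a concrete proposal. An encoder combines a label and the codes of two subtrees into one vector, and a decoder takes this vector apart again.

There are two ways to say that such a pair works. In Hammer's account [7], recursive encoding followed by recursive decoding should return the original tree. We call this requirement *end-to-end*. The training procedures of [10,14] aim at a stronger property: at each node, the decoder should return the very vectors which the encoder received. We call this requirement *stepwise*. In the first case, the vector produced for a subtree may carry remnants of its surroundings. In the second case it depends on the subtree alone. The two objectives are compared experimentally in [13], under the names of unfolding and standard recursive autoencoders.

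The existing theory concerns the first requirement. Symbolic trees can be encoded with a constant number of neurons, whereas decoding all binary trees of height $h$ takes $2^{\Omega(h)}$ neurons [7]. Bounded resources suffice if the number of leaves is bounded [6]. Linear decoders for trees are studied in [2], and threshold autoencoders for unstructured data in [9]. We know of no result which separates the two requirements. Hence we ask: does stepwise training call for larger networks than the task itself, and how large must they be?

Both parts of the question can be answered. A stepwise memory for a tree shape exists essentially if and only if all labels of each subtree can be delivered along a few branches, at a limited rate per node. The number of branches corresponds to the encoding dimension, and the rate to the number of neurons. This condition is strictly stronger than the one for an end-to-end memory.

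Section 2 fixes the dynamics, and Section 3 introduces the combinatorial quantity. Section 4 contains matching lower and upper bounds. The two requirements are compared in Section 5. The proofs are collected in the appendix.

## 2 Network dynamics

We use the dynamics of [7] for binary trees with binary labels. Logarithms have base 2.

**Definition 1** A *tree* is either the empty tree $\perp$ or an expression $a(t_1,t_2)$ with $a\in\{0,1\}$ and trees $t_1,t_2$. A *shape* is a tree without its labels. A shape $S$ has $|S|$ nodes and $2^{|S|}$ labelings. A *subtree* consists of a node and all its descendants. The root lies on *level* 1.

A network is an acyclic graph of neurons with arbitrary real weights. Each neuron other than an input applies an activation function to an affine combination of its predecessors. Input and output neurons are included in the count.

We fix $p\ge2$ and $D\ge1$. Except in Theorem 10, each activation function is a polynomial of degree at most $D$ on each of at most $p$ intervals which partition $\mathbb R$. This includes the identity, the Heaviside function $H$ with $H(0)=1$, and $\operatorname{relu}(x)=\max(x,0)$. Implicit constants depend on $p$ and $D$ only.

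**Definition 2** A *memory* of encoding dimension $m\ge1$ consists of networks
$$f:\mathbb R\times\mathbb R^m\times\mathbb R^m\to\mathbb R^m,\qquad g=(g_0,g_1,g_2):\mathbb R^m\to\mathbb R\times\mathbb R^m\times\mathbb R^m,$$
a set $Y\subset\mathbb R^m$, and an initial context $z(\perp)\in Y$. The *code* of a tree is given by $z(a(t_1,t_2))=f(a,z(t_1),z(t_2))$. A vector $x\in Y$ is decoded to $\perp$. Any other $x$ is decoded to a root with label $g_0(x)$, whose two subtrees are decoded from $g_1(x)$ and $g_2(x)$.

The memory is *end-to-end* for a set $L$ of trees if $z(t)$ is decoded to $t$ for all $t\in L$. It is *stepwise* for $L$ if every subtree $t=a(t_1,t_2)$ of a member of $L$ satisfies $z(t)\notin Y$ and
$$g(z(t))=(a,z(t_1),z(t_2)).\tag{1}$$

Equation (1) says that the RAAM training error vanishes. By induction, a stepwise memory is end-to-end.

For a nonempty set $\mathcal S$ of nonempty shapes, let $N_{\rm step}(\mathcal S)$ and $N_{\rm end}(\mathcal S)$ be the least total number of neurons in a memory of the respective kind for all labelings of all shapes in $\mathcal S$. The value is $\infty$ if there is no such memory. One choice of weights has to serve the whole set.

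## 3 Skeletons of a tree

The following quantity turns out to govern the size of stepwise memories.

**Definition 3** Let $X$ be a set of nodes of a shape which is closed under taking parents. An *end* of $X$ is a member without a child in $X$. We call $X$ a *$(k,c)$-skeleton* if it has at most $k$ ends and every node outside $X$ can be assigned to one of its ancestors in $X$, so that no member of $X$ receives more than $c$ nodes.

The *skeleton number* $\operatorname{sk}(S)$ is the least integer $r\ge1$ such that every subtree of $S$ has an $(r,r)$-skeleton.

Informally, each end stands for a stack of labels, and each node of the skeleton may unpack $c$ labels for later use below it.

Skeletons can be found by a recursion. For a fixed integer $c\ge1$, put $\Phi_\perp(j)=0$ for all $j\ge0$. If $S$ consists of a root with subtrees $S_1,S_2$, possibly empty, put $\Phi_S(0)=|S|$ and
$$\Phi_S(j)=\max\Big\{0,\ \min_{j_1+j_2=j}\big(\Phi_{S_1}(j_1)+\Phi_{S_2}(j_2)\big)-c\Big\}\qquad(j\ge1).\tag{2}$$

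**Lemma 4** *A nonempty shape $S$ has a $(k,c)$-skeleton if and only if $\Phi_S(k)=0$.*

In particular, the skeleton number can be computed in polynomial time.

Branching as such need not increase it. Let $T_0$ be a single node, and let $T_{i+1}$ consist of a path of $|T_i|$ nodes followed by a node with two copies of $T_i$. Each $T_i$ has a $(1,1)$-skeleton, since one copy can be assigned to the path. A subtree which starts further down the path uses the skeletons of both copies. Hence $\operatorname{sk}(T_i)\le2$, although $T_i$ branches $i$ times on the way to each leaf.

On the other hand, very thin trees may have a large skeleton number. A *comb* is a path of left children, the *spine*, some of whose nodes carry a path of right children, a *tooth*. We will use the following fact:

$(*)$ *If a comb has $\mu$ teeth, and every tooth attached to a spine node on level $d$ has at least $\mu d$ nodes, then its skeleton number is at least $\mu$.*

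Indeed, a $(\mu-1,\mu-1)$-skeleton would miss some tooth, and the $d$ ancestors of that tooth could receive at most $(\mu-1)d$ nodes.

## 4 Storage ability

We begin with the lower bound. It holds even if the codes are chosen by an arbitrary method instead of a network.

**Theorem 5** *Assume $g$ has $N$ neurons and encoding dimension $m$. Assume some map $z$ from trees to $\mathbb R^m$ satisfies (1) for all subtrees of all labelings of a shape $S$. Then every subtree of $S$ has an $(m,c)$-skeleton with $c=\lceil N\log(2pD)\rceil$.*

The idea is easiest to see for piecewise linear networks. Consider the largest probability with which the code of a random labeling lies in an affine space of dimension $j$. The decoder maps such a space into at most $p^N$ affine spaces. Their $j$ dimensions must be shared between two codes, and by (1) these codes are independent. This leads to recursion (2) for the negative logarithm of the probability. For $j=m$ the probability is 1.

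The same recursion describes what a suitable machine achieves.

**Theorem 6** *For all integers $1\le k\le c$ there is a memory with encoding dimension $2k+2$ and $O(c)$ neurons and connections which is stepwise for all trees whose subtrees all have $(k,c)$-skeletons. It uses only the identity, $H$, and $\operatorname{relu}$.*

The encoder keeps the data of a tree in several stacks and continually moves bits from the shortest stack to the longest. It does not need to know a skeleton, and its weights do not depend on the size of the trees.

On a finite set of trees, relu neurons alone suffice. The outputs of the construction are nonnegative, and $H(x)=\operatorname{relu}(x/\varepsilon+1)-\operatorname{relu}(x/\varepsilon)$ for all occurring arguments if $\varepsilon$ is small.

**Corollary 7** *For every finite or infinite set $\mathcal S$ of shapes,*
$$N_{\rm step}(\mathcal S)=\Theta\Big(\sup_{S\in\mathcal S}\operatorname{sk}(S)\Big).$$
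*In particular, a stepwise memory exists if and only if the skeleton numbers are bounded. The necessary number of neurons is*

- *$\Theta(r)$ for all trees with at most $r$ leaves,*
- *$\Theta(\sqrt n)$ for all trees with at most $n$ nodes,*
- *$\Theta(2^{h/2})$ for all trees of height at most $h$.*

Hence, for stepwise memories, the positive result for few leaves [6] and the exponential bound for all trees [7] are two instances of one formula, which also gives the exact order in both cases.

## 5 Comparison of the two requirements

The additional cost of the stepwise requirement is limited as follows.

**Theorem 8** *Every shape $S$ with at most $n$ nodes, $n\ge16$, satisfies*
$$N_{\rm step}(S)=O\Big(N_{\rm end}(S)^2\,\frac{\log n}{\log\log n}\Big).$$

The square and the logarithmic factor both occur, and they occur together. Call a comb *$r$-spaced* if $d+r\lambda\le d'$ whenever a tooth of $\lambda$ nodes is attached on level $d$ and another tooth is attached on a level $d'>d$ with $d'\equiv d\pmod{r^2}$. The 1-spaced combs are just the combs with at most two nodes on each level.

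**Theorem 9** *Let $r\ge1$.*

- *One memory with $O(r)$ neurons is end-to-end for all labelings of all $r$-spaced combs.*
- *For every $n\ge16r^6$, some $r$-spaced comb $S$ with at most $n$ nodes satisfies*
$$N_{\rm step}(S)=\Omega\Big(r^2\,\frac{\log n}{\log(r\log n)}\Big).$$

Hence Theorem 8 is optimal up to a constant factor for end-to-end memories with $O(\log n)$ neurons. Taking $n=16r^6$ shows that the exponent 2 cannot be lowered even at the expense of further logarithmic factors.

The end-to-end memory lets different teeth share one coordinate, and its decoder ignores the digits which belong to other teeth. A stepwise decoder would have to remove these digits at the moment of branching. Table 1 collects the consequences.

| shapes | end-to-end | stepwise |
|---|---|---|
| all 1-spaced combs | $O(1)$ | impossible |
| 1-spaced combs, at most $n$ nodes | $O(1)$ | $\Theta(\log n/\log\log n)$ |
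| $r$-spaced combs, at most $n$ nodes, $r\le\log n$ | $\Theta(r)$ | $\Theta(r^2\log n/\log\log n)$ |

Table 1. Numbers of neurons under the two requirements, for large $n$.

The obstruction persists for smooth activation functions. The next result covers every function definable in an o-minimal expansion of the real field, in particular the logistic function and $\tanh$ [17].

**Theorem 10** *Assume the activation functions of a decoder architecture are definable in one such structure. Then there is a 1-spaced comb such that no weights and no codes satisfy (1) for all subtrees of its labelings.*

These results concern exact inversion. A small absolute error in the codes would say little, since it can be obtained by shrinking all codes. However, assume a pair of architectures with continuous activation functions is too small for a shape in the sense of Theorem 5 or 10. Then, by compactness, its training error on that shape is bounded away from zero on every bounded set of parameters. The error can tend to zero only if the parameters diverge.

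## 6 Conclusions

We have determined the size of recursive autoassociative memories which meet their classical training objective. For piecewise polynomial networks it is proportional to the skeleton number, and one universal construction attains this size. The objective is more demanding than the reproduction of trees. A fixed memory reproduces all combs with at most two nodes per level, yet none does so with codes that are independent of their surroundings. This gives a representational reason to train on the unfolded tree, apart from any question of optimization.

For the logistic function we have obtained only a qualitative lower bound. Moreover, for end-to-end memories with more than polylogarithmically many neurons, Theorems 8 and 9 leave a gap of less than a factor $\log n$.

## Appendix

### Proof of Lemma 4

Allow $X$ to be empty and the assignment to be partial. Call a node *left over* if it is neither in $X$ nor assigned. We claim that $\Phi_S(j)$ is the least possible number of nodes left over when $X$ has at most $j$ ends.

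This is clear for $S=\perp$ and for $j=0$. Otherwise we may assume that $X$ contains the root. Then $X$ has at most $j$ ends if and only if its parts in $S_1$ and $S_2$ together have at most $j$ ends. The root can receive any $c$ of the nodes left over in the two subtrees. This gives (2). $\square$

### Proof of Theorem 5

We use degrees of complex affine varieties, in the manner of Strassen's degree bound [15]. The degree of a reducible variety is the sum of the degrees of all its irreducible components. We need the following standard facts [8]:

- Bézout's inequality $\deg(V\cap V')\le\deg V\cdot\deg V'$ holds.
- The closure of the image of $V$ under an affine map has degree at most $\deg V$.
- Affine spaces have degree 1, a polynomial of degree at most $D$ has a zero set of degree at most $D$, and $\deg(V\times\mathbb C^N)=\deg V$.

Let $V\subset\mathbb C^s$ be irreducible, $\lambda:\mathbb C^s\to\mathbb C^m$ an affine map, and $t$ a tree. Let $\delta_j(V,\lambda,t)$ be the total degree of those components of $V\cap\lambda^{-1}(z(t))$ which have codimension at most $j$ in $V$. For $T=\perp$ or a subtree $T$ of $S$, put
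$$\beta_T(j)=\sup_{s,V,\lambda}\frac{\mathbb E\,\delta_j(V,\lambda,t)}{\deg V},$$
where $t$ is a uniformly random labeling of $T$.

Bézout's inequality gives $\beta_T(j)\le1$. By (1), different labelings of $T$ have different codes. Hence $V\subset\lambda^{-1}(z(t))$ holds for at most one $t$, and $\beta_T(0)\le2^{-|T|}$. If $T_1,T_2$ are the subtrees below the root of $T$, we claim that
$$\beta_T(j)\le(pD)^N\sum_{i=0}^j\beta_{T_1}(i)\,\beta_{T_2}(j-i).\tag{3}$$

Fix $V$ and $\lambda$. A *pattern* $\pi$ selects one polynomial piece for every neuron of $g$ other than the inputs. There are at most $p^N$ patterns. Feed $\lambda(v)$ into the network and use the selected polynomials throughout. The values of the $N$ neurons are then polynomial functions of $v\in V$. Let $\Gamma_\pi\subset V\times\mathbb C^N$ be their graph.

The projection $\Gamma_\pi\to V$ is an isomorphism, so $\Gamma_\pi$ is irreducible. It is cut out of $V\times\mathbb C^N$ by one equation of degree at most $D$ per neuron. Therefore $\deg\Gamma_\pi\le D^N\deg V$. Regard $\lambda$ as a map on the larger space, and let $\lambda_1,\lambda_2$ be the projections to the output neurons for $g_1,g_2$.

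Now let $t=a(t_1,t_2)$, and let $\pi$ be the pattern which $g$ actually uses at $z(t)$. Consider a component $Z$ counted in $\delta_j(V,\lambda,t)$. Its lift $Z'$ is a component of $\Gamma_\pi\cap\lambda^{-1}(z(t))$ of the same codimension, and $\deg Z\le\deg Z'$. On $Z'$ the network has the input $z(t)$, so (1) gives $\lambda_1=z(t_1)$ and $\lambda_2=z(t_2)$ there. Hence we can choose

- a component $V_1\supset Z'$ of $\Gamma_\pi\cap\lambda_1^{-1}(z(t_1))$, and
- a component $V_2\supset Z'$ of $V_1\cap\lambda_2^{-1}(z(t_2))$.

If $V_1$ has codimension $i$ in $\Gamma_\pi$, then $V_2$ has codimension at most $j-i$ in $V_1$. Moreover, $Z'$ is a component of $V_2\cap\lambda^{-1}(z(t))$, because it is a maximal irreducible subset even of $\Gamma_\pi\cap\lambda^{-1}(z(t))$. By Bézout's inequality, the lifts which choose the same pair $(V_1,V_2)$ have total degree at most $\deg V_2$. Including all other patterns in the sum can only increase it, so
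$$\delta_j(V,\lambda,t)\le\sum_\pi\sum_{i=0}^j\sum_{V_1}\delta_{j-i}(V_1,\lambda_2,t_2).$$
Here $V_1$ runs through the components of $\Gamma_\pi\cap\lambda_1^{-1}(z(t_1))$ of codimension $i$.

These components do not depend on $t_2$, and $t_1,t_2$ are independent. Averaging over $t_2$ bounds each summand by $\beta_{T_2}(j-i)\deg V_1$. Averaging over $t_1$ then bounds $\sum_{V_1}\deg V_1$ by $\beta_{T_1}(i)\deg\Gamma_\pi$. This proves (3).

For $j\le m\le N$ we have $(j+1)(pD)^N\le2^c$. Thus (3), the two bounds preceding it, and induction on $T$ give $\beta_T(j)\le2^{-\Phi_T(j)}$ for $0\le j\le m$. The choice $V=\mathbb C^m$, $\lambda=\mathrm{id}$ shows that $\beta_T(m)=1$. Hence $\Phi_T(m)=0$, and Lemma 4 applies. $\square$

### Proof of Theorem 6

The construction draws on four known ideas: stacks in real numbers [12], merging by binary blocks [16], serving the shortest remaining job first [11], and recording a history to make a computation reversible [1]. The main concern is that the history must itself be stored and moved.

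*Programs.* Store a bit string $x_1\dots x_n$, with top bit $x_1$, in a *register* $(\xi,\eta)=(\sum_i x_i2^{-i},2^{-n})$. The top bit is $H(\xi-1/2)$, and the string is empty if and only if $H(\eta-1)=1$. Lengths are compared by $H(\eta-\eta')$. Pushing or popping a known bit is an affine operation.

For a bit $e$ and $|u|\le M$ we have
$$eu=\operatorname{relu}(u+M(2e-1))-Me.$$
Hence every update of a bounded value can be made conditional. Boolean operations, and additions and comparisons of bounded counters, also take constantly many neurons. A program of $I$ such conditional instructions, with its loops unrolled, therefore gives a network with $O(I)$ neurons and connections.

A list of nonempty strings occupies the first cells of an array of registers, and the other cells hold the empty string. In an array of $K$ cells, $O(K)$ instructions suffice to count the entries, to find a shortest or longest entry, and to read, write, insert, or delete at a given position.

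*Joining lists.* Let $K$ be a power of two. Two lists of lengths $j_1,j_2\le K$ can be joined with $O(K)$ instructions, in an order which depends only on $j_1,j_2$. This is trivial for $K=1$.

For $K>1$, split off the first $K/2$ entries from each list which is longer than $K/2$. Join the two remainders recursively. Output the blocks which were split off, followed by the result. There are four cases, each consisting of $O(K)$ fixed copy instructions, and they share one recursive call. The total cost is thus $O(K)$. Given $j_1,j_2$, the same copies in the opposite direction undo the operation.

*The encoder.* Put $\ell=Bc$, where $B$ is a large absolute constant chosen below. A *word* is a block of $\ell$ bits. The code of a tree consists of a *buffer* of at most $\ell+1$ bits and a list of at most $k$ nonempty *stacks*, each holding a whole number of words. This takes $2k+2$ coordinates. The empty tree has an empty buffer and no stacks, and $Y$ contains only this code.

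Given a label $a$, buffers $b_1,b_2$, and lists of $j_1,j_2$ stacks, the encoder proceeds as follows. Ties are broken by position.

1. Join the two lists.
2. If there are at least two stacks, choose a shortest one and a longest one among the others. Move $\ell$ bits, one at a time, from the former to the latter. Delete the former if it is now empty.
3. Form the string $\rho b_1b_2$, where $\rho$ is the record described below.
4. Let $q=\lfloor|\rho b_1b_2|/\ell\rfloor$. Move the top $q\ell$ bits, one at a time, to a longest stack. If $q>0$ and there is no stack, create one. Push $q$ as a two-bit number onto the remaining string. The result is the new buffer.

The record $\rho$ consists of six integers:

- the label $a$;
- $\min(j_1,j_2)$ and a bit telling which side attains it;
- $\min(|b_1|,|b_2|)$ and a bit telling which side attains it;
- 0 if step 2 did nothing, 1 if it moved a word without a deletion, and $1+i$ if it deleted the stack at position $i$.

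Each integer $x$ is written in binary, with a 1 before every digit and a final 0. This takes at most $2\log(1+x)+3$ bits. Hence $|\rho|=O(\log\ell)$, and $|\rho|\le\ell$ if $B$ is large. It follows that $q\le3$, and that the new buffer is nonempty and has at most $\ell+1$ bits. All four steps take $O(k+\ell)=O(c)$ instructions.

*The decoder.* The decoder undoes the steps in reverse order, again with $O(c)$ instructions.

It first reads $q$. If $q>0$, the stack used in step 4 is the unique longest one. The decoder moves $q\ell$ bits back and deletes this stack if it becomes empty. Next it reads $\rho$ and counts the remaining bits. This determines $|b_1|$ and $|b_2|$, so the buffers can be separated.

If step 2 moved a word, its recipient is now the unique longest stack. Its donor is either the unique shortest stack or is reinserted at the recorded position. The word is moved back. Finally, the record and the length of the list determine $j_1,j_2$, so step 1 can be undone.

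Thus (1) holds, provided that no code needs more than $k$ stacks. We prove this by induction on the tree $t$, assuming it for all proper subtrees.

*The amount of data.* Let $t$ have $n$ nodes, and let $E(t)$ be the total number of bits in its buffer and stacks. No bit is discarded, so $E(t)$ is the sum of $|\rho|+2$ over all nodes. Each recorded integer is at most $1+E(t)$. Hence
$$E(t)\le n\big(12\log(2+E(t))+20\big),$$
which gives the preliminary bound $E(t)=O(n^2)$.

For a node $u$, let $\nu_u$ be the size of the smaller of the two subtrees below $u$. By the preliminary bound, both minima in the record of $u$ are $O(\nu_u^2)$. Apart from a possible deletion, $u$ therefore contributes $O(1+\log(1+\nu_u))$ bits.

The nodes whose subtrees have size at least $2^i$ form a tree with at most $n/2^i$ leaves. Its branching nodes are exactly those with $\nu_u\ge2^i$. Consequently,
$$\sum_u\log(1+\nu_u)\le\sum_{i\ge0}|\{u:\nu_u\ge2^i\}|\le2n.$$

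A deletion costs at most $2\log(2k+2)\le4k\le4\ell/B$ further bits. Every deleted stack was created earlier, and every creation adds at least one word to the stacks. So there are at most $E(t)/\ell$ deletions. Altogether $E(t)\le O(n)+4E(t)/B$.

For $B\ge8$ this gives $E(t)\le B_0n$, where $B_0$ does not depend on $B$. We fix $B\ge B_0$ large enough for the earlier requirements. Then the stacks contain at most $n/c$ words.

*The number of stacks.* Let $\Psi_t(j)$ be the number of words outside the $j$ longest stacks. We have just shown that $c\Psi_t(0)\le n$.

Let $j\ge1$. After step 1, the number of words outside the $j$ longest stacks is
$$\min_{i_1+i_2=j}\big(\Psi_{t_1}(i_1)+\Psi_{t_2}(i_2)\big).$$
Step 2 lowers this number by one if it is positive, and step 4 leaves it unchanged. Comparison with (2) gives $c\Psi_t(j)\le\Phi_S(j)$ for all $j$ by induction, where $S$ is the shape of $t$. By Lemma 4, $\Phi_S(k)=0$. Hence at most $k$ stacks remain. $\square$

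### Proof of Corollary 7

The general formula follows from Theorem 5, since $m\le N$, and from Theorem 6 with $k=c$.

A tree with at most $r$ leaves is an $(r,r)$-skeleton of itself. Conversely, a comb as in $(*)$ with $r$ teeth, whose spine stops at the last tooth, has $r$ leaves and skeleton number at least $r$.

In a tree with at most $n$ nodes, let $X$ consist of the root and all nodes whose subtrees have at least $\sqrt n$ nodes. Then $X$ has at most $\sqrt n$ ends. Assign every other node to its lowest ancestor in $X$. Each member of $X$ receives fewer than $2\sqrt n$ nodes. This proves the two remaining upper bounds.

For the lower bounds, assume the complete tree of height $h$ has an $(r,r)$-skeleton. Choose $j$ with $2r\le2^j<4r$. If $j<h$, the skeleton misses at least $2^{j-1}$ of the $2^j$ subtrees rooted on level $j+1$. Their nodes must be assigned to the first $j$ levels, so
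$$2^{j-1}(2^{h-j}-1)\le r2^j.$$
Hence $2^h\le4r(2r+1)$, which is also true if $j\ge h$. Thus $r=\Omega(2^{h/2})$. The bound for $n$ nodes follows with $h=\lfloor\log(n+1)\rfloor$. $\square$

### Proof of Theorem 8

Let $N=N_{\rm end}(S)$, and let $T$ be a subtree of $S$. We first bound the number $M$ of nodes on the first $d$ levels of $T$. This is the shattering argument of [7], applied to an arbitrary shape. It uses Warren's bound in the form given in [5]: $Q\ge m$ real polynomials of degree at most $\Delta$ in $m$ variables take at most $(8e\Delta Q/m)^m$ sign vectors in $\{-,0,+\}^Q$.

Each of the $M$ labels is computed from the vector $x\in\mathbb R^m$ which arrives at the root of $T$, using at most $Nd$ neurons. For each choice of their pieces, the arguments of the activation functions and the resulting label are polynomials in $x$ of degree at most $D^{Nd}$. Compare the arguments with the breakpoints and the label with $1/2$. Since $M<2^d$, this gives $2^{O(Nd)}$ polynomials in total.

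Their signs determine the pieces actually used, one neuron after another, and hence all $M$ labels. Every labeling must occur, so $2^M\le2^{O(mNd)}$. Thus $M\le\gamma d$ for an integer $\gamma=O(N^2)$ which does not depend on $T$ or $d$.

Write $\operatorname{lv}$ for the level in $T$, and let $q\ge2$ be an integer. Let $X$ consist of the nodes $u$ whose subtree contains a node $v$ with $\operatorname{lv}(v)>2q(\operatorname{lv}(u)-1)$. This set contains the root and is closed under taking parents.

Enumerate the nodes of $T$ by increasing level. The $i$th node $v$ satisfies $\operatorname{lv}(v)\ge i/\gamma$. Hence the path from the root to $v$ contains a node $u$ on level $\lceil i/(2q\gamma)\rceil$, and $u\in X$. If $v\notin X$, assign $v$ to $u$. No member of $X$ receives more than $2q\gamma$ nodes.

It remains to count the ends. An end $u$ other than the root satisfies $x\le\operatorname{lv}(u)-1<qx$ for some power $x\le n$ of $q$. Its subtree then meets every level from $qx+1$ to $2qx$. Subtrees of different ends are disjoint, and the first $2qx$ levels contain at most $2\gamma qx$ nodes. So each $x$ accounts for at most $2\gamma$ ends. We obtain
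$$\operatorname{sk}(S)\le2\gamma\max\{q,\,1+\log_qn\}.$$
The choice $q=\lceil\sqrt{\log n}\,\rceil$ and Theorem 6 complete the proof. $\square$

### Proof of Theorem 9

*The end-to-end memory.* A code has coordinates $e,h,s,y,x_0,\dots,x_{r-1}$ and a flag which only the decoder sets. The empty tree has the code 0, and $Y=\{0\}$. Superscripts $L$ and $R$ refer to the codes of the two subtrees. A node with label $a$ is described by the octal digit $\alpha=a+2e^L+4e^R$. The encoder computes
$$e=1,\qquad h=(h^L+1)\bmod r^2,\qquad s=\frac{\alpha+s^L}{8},\qquad y=\frac\alpha8+8^{-r}y^R,$$
$$x_i=\frac{x_i^L}{8}+\begin{cases}y^R&\text{if } i=\lfloor h/r\rfloor,\\0&\text{otherwise.}\end{cases}$$

At the root, the octal digits of $s$ describe the spine. The $\nu$th node of a tooth attached on level $d$ is written to digit $d+r(\nu-1)$ of $x_{\lfloor h/r\rfloor}$, where $h$ is the counter at the point of attachment.

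Assume two teeth, attached on levels $d<d'$, used the same digit of the same coordinate. Then $d\equiv d'\pmod r$, so their counters have the same remainder and the same quotient on division by $r$. Hence $d\equiv d'\pmod{r^2}$. But then all digits of the upper tooth precede position $d'$, because the comb is $r$-spaced. So no two nodes use the same digit.

On the spine, the decoder reads $\alpha$ from the first digit of $s$. To the left it passes $(h-1)\bmod r^2$, together with $s$ and all $x_i$ without their first digits. To the right it passes $y=x_{\lfloor h/r\rfloor}$ and sets the flag.

When the flag is set, the decoder reads $\alpha$ from the first digit of $y$. To the right it passes the flag and $y$ without its first $r$ digits. In both modes, a child which is empty according to $\alpha$ receives the vector 0, and any other child receives $e=1$.

This reproduces the comb. All values are bounded and all expansions are finite, so the instructions from the proof of Theorem 6 apply. Each network needs $O(r)$ of them.

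*The lower bound.* Let $k\ge1$, $\mu=kr^2$, and $K=4r\mu$. For $0\le i<k$, put $d_i=r^2K^i$ and attach teeth of $2\mu d_i$ nodes on the levels $d_i+1,\dots,d_i+r^2$. The spine stops at the last tooth.

The levels within one group are distinct modulo $r^2$ and are at most $2d_i$. Moreover, $2d_i+2r\mu d_i\le Kd_i$. Hence the comb is $r$-spaced. By $(*)$, its skeleton number is at least $kr^2$. Its number of nodes is at most
$$2d_{k-1}+2\mu^2d_{k-1}\le K^{k+1}=(4kr^3)^{k+1}.$$

Choose $k$ maximal with $(4kr^3)^{k+1}\le n$. This is possible since $n\ge16r^6$. Then $k+1\le\log n$, and maximality gives $k+2>\log n/\log(4r^3\log n)$. Thus $k=\Omega(\log n/\log(r\log n))$, and Corollary 7 yields the bound. $\square$

### Proof of Theorem 10

We use three facts about o-minimal structures [3, Chapters 3 and 4]:

- In a definable family, the parameters of the members of a given dimension form a definable set.
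- A definable map on a set of dimension at most $s\ge0$ has only finitely many fibers of dimension $s$.
- The finite members of a definable family have uniformly bounded size.

Let $m$ be the encoding dimension. We construct $m+1$ teeth, attached on levels $1=d_1<\dots<d_{m+1}$. Assume $d_1,\dots,d_j$ are chosen. Let $G_i=g_2\circ g_1^{d_i-1}$ be the map which leads from the root to the $i$th tooth. For arbitrary weights and vectors $y_1,\dots,y_{j-1}$, put
$$A_{j-1}=\{x\in\mathbb R^m:G_i(x)=y_i\text{ for all }i<j\},$$
$$Z_j=\{y\in\mathbb R^m:\dim(A_{j-1}\cap G_j^{-1}(y))\ge m-j+1\}.$$

The sets $Z_j$ form a definable family whose parameters are the weights and the $y_i$. Let $M_j$ bound the sizes of its finite members. Give the $j$th tooth $\lambda_j\ge1$ nodes with $2^{\lambda_j}>M_j$, and put $d_{j+1}=d_j+\lambda_j$. The resulting comb is 1-spaced and depends only on the architecture.

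Assume (1) holds for some weights and codes. We label the teeth one after another, take $y_j$ to be the code of the $j$th tooth, and maintain $\dim A_j\le m-j$. This holds for $A_0=\mathbb R^m$. If it holds for $A_{j-1}$, then $Z_j$ is finite and has at most $M_j$ elements. The labelings of the $j$th tooth have $2^{\lambda_j}$ different codes, so we can choose one with $y_j\notin Z_j$.

In the end $A_{m+1}$ has negative dimension, that is, it is empty. But by (1) it contains the code of every labeling of the comb which extends the chosen labelings of the teeth. This is a contradiction. $\square$
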